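# When false modes can be pruned: a sharp threshold and near-optimal rates for k-NN procedures

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the modes of a density on $\mathbb R^d$, $d\ge2$, can be estimated without also reporting false ones. We consider uniformly continuous densities with finitely many modes, all nondegenerate, and with a mode in every component of every level set.

1. Over those densities that lie in the Sobolev space $W^{s,p}$, $1\le p<\infty$, the number and the set of modes can be estimated consistently **if and only if $sp>d-1$**. A single k-NN procedure succeeds throughout this range. At or below the threshold, every procedure that finds the modes of smooth densities reports unboundedly many false modes on some unimodal density.
2. For $0<s-(d-1)/p<2$, we determine up to logarithms how wide and deep a valley must be to certify two modes, over a sufficiently large Sobolev ball of bounded densities and at levels bounded away from zero. The rate beats that of uniform density estimation.
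3. For uniformly continuous densities with finitely many $j$-dimensional persistent homology classes, these classes can be counted consistently if and only if $sp>\max\{j,\,d-1-j\}$.

## 1 Introduction

A mode estimator has two tasks: to find the local maxima of an unknown density $f$, and to report nothing else. When modes serve as cluster centers, the second task decides whether the number of clusters is right.

Dasgupta and Kpotufe [1] showed that the first task is local. A simple procedure based on the k-nearest neighbor (k-NN) density estimate locates every salient quadratic peak at a near-optimal rate, however rough $f$ is elsewhere. Their guarantee for the second task, *pruning*, is global. It applies to any uniformly continuous $f$, provided a parameter is matched to the modulus of continuity of $f$. This leaves a basic question. Can one procedure return all the modes, and only the modes, under local assumptions alone? If not, how much global regularity is needed?

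We show that no such procedure exists in dimension two or more, even asymptotically, and we find the exact requirement on the Sobolev scale. Arguments based on uniform estimation of $f$ suggest the answer $sp>d$. The true threshold is $sp>d-1$.

The reason is geometric. A peak seen in the data is false when some *curve* joins it to higher ground without descending. Pruning is therefore unaffected by large estimation errors on small scattered sets. It only requires that the estimate not be wrong along a whole curve. We prove that the k-NN estimate has this property, at a polynomial rate, as soon as $sp>d-1$.

Section 2 describes the results and earlier work, and Section 3 fixes the setting. Section 4 contains the density estimation bounds. Section 5 applies them to modes and proves the converse statements. Section 6 treats the other topological features of level sets.

## 2 Overview of results and related work

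### 2.1 Rates for k-NN density estimates

The k-NN estimate $f_k$ was introduced in [2]. It is uniformly consistent for uniformly continuous densities [3], and [1] gives finite sample bounds in terms of the local modulus of continuity.

Over a ball of $W^{s,p}$ with $sp>d$, the best uniform rate for any estimator is $(\log n/n)^{\sigma'/(2\sigma'+d)}$, where $\sigma'=s-d/p$. For $sp<d$ there is no uniform rate (see [4] and its references). Our bounds involve the larger exponent

$$\sigma= s-\frac{d-1}{p}.$$

For $0<\sigma<2$ and suitable $k$, Theorem 1 shows that every connected set of unit diameter, on which $f$ is bounded away from zero, contains a point where the error is $O\big((\log n/n)^{\sigma/(2\sigma+d)}\big)$. This holds simultaneously for all such sets. The underlying principle, that Sobolev functions behave better on most lower-dimensional slices, is classical in analysis [5, 6].

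### 2.2 Pruning false modes

On the line, Donoho [7] showed that the number of modes admits distribution-free lower confidence bounds and can be estimated consistently without smoothness. See also [8].

In higher dimension, the existing guarantees use global conditions. Pruning of cluster trees and modes is analyzed under Lipschitz, Hölder or modulus-of-continuity assumptions in [1, 9, 10, 11, 12]. Optimal cluster tree rates for Hölder densities are given in [13], and the tests of [14] use higher derivatives. Steinwart [15] replaces smoothness by a thickness condition on level sets. Henneuse [16] obtains minimax results for piecewise Hölder densities whose discontinuities are geometrically regular.

It is well known that a thin bridge can join two clusters while carrying almost no mass [17]. This rules out distribution-free finite sample guarantees. It does not settle consistency: for a fixed uniformly continuous $f$, every given bridge is eventually seen. To our knowledge, no necessary regularity condition for consistent pruning was known. We prove the following.

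- **Above the threshold** (Theorems 2 and 3). One procedure, with parameters depending only on $n$ and $d$, eventually returns no false mode when $sp>d-1$. It locates each mode at rate $(\log n/n)^{1/(4+d)}$, which is minimax up to the logarithm [18, 19]. Consistency for $sp>d$ also follows from Hölder-based arguments. The new range is $d-1<sp\le d$.
- **At or below the threshold** (Theorem 4). Take any procedure that finds the modes of smooth densities. There is a unimodal density, lying in every $W^{s,p}$ with $sp\le d-1$, on which its output becomes dense outside the unit ball along a subsequence of sample sizes.
- **Width against depth** (Theorem 5). For $0<\sigma<2$, the smallest depth at which a valley of width $r$ can be certified is, up to logarithms,
$$\Delta\approx n^{-\sigma/(2\sigma+d)}\;r^{-d/(p(2\sigma+d))}.$$
This holds for small $r$ and $\Delta$ with $\Delta\lesssim r^{s-d/p}$, at levels bounded away from zero.
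- **Loops and voids** (Theorem 6). The threshold for counting $j$-dimensional features is $sp>\max\{j,d-1-j\}$. For instance, among uniformly continuous densities on $\mathbb R^3$ with square-integrable gradient, loops can be counted consistently, while modes and voids cannot. The usual route to such features, through sup-norm stability [20, 21], gives no rate when $sp<d$.

Several ingredients are borrowed. The procedure is the level-set pruning rule of [1, 9, 11], run with edges much longer than the k-NN radius. Long edges or thickening also appear in [15, 16]. The alternating construction behind Theorem 4 is in the tradition of [22, 23]. Hiding a signal along an unpredictable random path [24] is the idea of [25]. Estimating homology by the image of one complex in another follows [26].

## 3 Preliminaries

Throughout, $d\ge2$, $s>0$ and $1\le p<\infty$. The sample $X_{[n]}=\{X_1,\dots,X_n\}$ is i.i.d. from a distribution $\mathcal F$ with density $f$, and $\mathcal F_n$ is the empirical distribution. Balls are closed, and $v_d$ is the volume of the unit ball. Procedures may be randomized. Constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $d,s,p$.

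**Definition 1.** Let $r_k(x)$ be the distance from $x$ to its $k$-th nearest sample point. Set $f_k(x)=k/(n v_d\, r_k(x)^d)$.

A *mode* is a strict local maximum. We write $\mathcal M$ for the set of modes, and $\mathcal X^\lambda=\{f>\lambda\}$ for the level sets. The next two assumptions are essentially those of [1].

**Assumption 1.** Near each mode $f$ is $C^2$, and its Hessian at the mode is negative definite.

**Assumption 2.** For each $\lambda>0$, every connected component of $\mathcal X^\lambda$ meets $\mathcal M$.

We call $f$ *admissible* if it is uniformly continuous and satisfies both assumptions. Any uniformly continuous density is bounded and vanishes at infinity.

Let $\|\cdot\|_{s,p}$ be the norm of the Sobolev–Slobodeckij space $W^{s,p}(\mathbb R^d)$. These spaces shrink as $s$ grows. We use two standard facts, which follow from the Besov embeddings $B^s_{p,1}\subset W^{s,p}\subset B^s_{p,\infty}$ [27].

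**(S1)** There is a smooth $K$, supported in $B(0,1)$ with $\int K=1$, such that $K_a=a^{-d}K(\cdot/a)$ satisfies $\|K_a*g-g\|_p\le Ca^s\|g\|_{s,p}$ for $0<a\le1$.

**(S2)** Let $g\in C_c^\infty$ be supported in a set of volume $V$, and let $0<w\le1$. If the derivatives of $g$ of each order $0\le i\le\lfloor s\rfloor+1$ are bounded by $Aw^{-i}$, then $\|g\|_{s,p}\le CAV^{1/p}w^{-s}$.

## 4 k-NN density estimation along curves and planes

Let $\bar f_t(y)$ be the average of $f$ over $B(y,t)$, and put $t(\lambda)=(k/(nv_d\lambda))^{1/d}$. Then $f_k(y)\ge\lambda$ exactly when $B(y,t(\lambda))$ contains at least $k$ sample points. Given $\delta\in(0,1)$ and a bound $f\le\Lambda$, set

$$\eta=4\sqrt{\frac{(d+1)\log 2n+\log(8/\delta)}{k}},\qquad \xi=2\Lambda\eta .$$

**Lemma 1.** *Suppose $\eta\le1/2$. On an event $\mathcal E$ of probability at least $1-\delta$, for all $y\in\mathbb R^d$ and $\lambda>0$,*
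$$f_k(y)\ge\lambda\ \Longrightarrow\ \bar f_{t(\lambda)}(y)\ge(1-\eta)\lambda,\qquad\quad \bar f_{t(\lambda)}(y)\ge(1+\eta)\lambda\ \Longrightarrow\ f_k(y)\ge\lambda .$$

*Proof.* Balls have VC dimension $d+1$. Put $\beta=(\eta/2)\sqrt{k/n}$. The relative VC inequality [1, Lemma 1] states that, with probability at least $1-\delta$, every ball $B$ satisfies
$$-\beta\sqrt{\mathcal F_n(B)}\le\mathcal F(B)-\mathcal F_n(B)\le\beta^2+\beta\sqrt{\mathcal F_n(B)}.$$
Hence $\mathcal F_n(B)\ge k/n$ implies $\mathcal F(B)\ge(1-\eta)k/n$, and $\mathcal F_n(B)<k/n$ implies $\mathcal F(B)<(1+\eta)k/n$. Take $B=B(y,t(\lambda))$. ∎

We measure the bias at $y$ after removing a linear term.

**Definition 2.** For $h>0$, let
$$b_h(y)=\sup_{0<t\le h}\ \inf_{\nu\in\mathbb R^d}\ \sup_{\|z\|\le2t}\big|\bar f_t(y+z)-f(y)-\langle\nu,z\rangle\big| .$$

**Lemma 2.** *Suppose $f\le\Lambda$ and $\eta\le1/2$. On $\mathcal E$, the following hold for all $y$ and all $\lambda_0>0$, with $h=t(\lambda_0)$.*

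*(a) If $f_k(y)\ge\lambda_0$, then some $y'\in B(y,h)$ has $f(y')\ge f_k(y)-\xi$. Moreover $f_k(y)\le f(y)+b_h(y)+\xi$.*

*(b) If $\lambda:=f(y)-b_h(y)-\xi\ge\lambda_0$, then $f_k(y)\ge\lambda$. Moreover some sample point $X\in B(y,2h)$ has $f_k(X)\ge\lambda$.*

*Proof.* (a) Take $\lambda=f_k(y)$ and $t=t(\lambda)\le h$. Lemma 1 gives $(1-\eta)\lambda\le\bar f_t(y)\le\Lambda$. So $\lambda\le2\Lambda$ and $\bar f_t(y)\ge\lambda-\xi$, and both claims follow.

(b) Let $t=t(\lambda)\le h$. Choose $\nu$ for which the inner supremum in Definition 2 is at most $b_h(y)+\xi/2$. Write $\nu=\|\nu\|u$ with $u$ a unit vector. If $\|z\|\le2t$ and $\langle u,z\rangle\ge0$, then
$$\bar f_t(y+z)\ge\lambda+\xi/2\ge(1+\eta)\lambda,$$
so $f_k(y+z)\ge\lambda$. Taking $z=0$ gives the first claim. Taking $z=tu$ shows that $B(y+tu,t)$ contains a sample point $X$. We may then take $z=X-y$. ∎

The next lemma is the main analytic step. It bounds the bias on entire fibers of a Lipschitz map, at a cost determined by the dimension of the fibers.

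**Lemma 3.** *Let $f$ be uniformly continuous with $\|f\|_{s,p}\le L$. Let $1\le m\le d-1$, $0<s-m/p<2$ and $0<h\le1$. For every 1-Lipschitz map $T:\mathbb R^d\to\mathbb R^{d-m}$ there is a Borel function $\Psi$ such that*
$$b_h(y)\le\Psi(Ty)\ \text{ for all }y,\qquad \|\Psi\|_{L^p(\mathbb R^{d-m})}\le CLh^{s-m/p}.$$

*Proof.* Let $a$ and $\tau$ range over $1,\frac12,\frac14,\dots$. Put $\Phi_1=K$ and $D_1=K*f$. For $a<1$, put $\Phi_a=K_a+K_{2a}$ and $D_a=(K_a-K_{2a})*f$. Let $u_a=\Phi_a*D_a$.

The partial sums of $\sum_au_a$ telescope to $K_a*K_a*f$, so the series converges uniformly to $f$. By (S1), $\|D_a\|_p\le CLa^s$. The kernel $\Phi_a$ is supported in $B(0,2a)$, with $|\Phi_a|\le Ca^{-d}$ and $\|\nabla^2\Phi_a\|\le Ca^{-d-2}$.

For $R\ge a$ define
$$\Psi_{a,R}(v)=\Big(R^{-d}\int_{\|Tx-v\|\le5R}|D_a(x)|^p\,dx\Big)^{1/p}.$$
Hölder's inequality and Fubini's theorem give, respectively,
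$$R^{-d}\int_{B(y,5R)}|D_a|\le C\,\Psi_{a,R}(Ty),\qquad \|\Psi_{a,R}\|_p\le CR^{-m/p}\|D_a\|_p\le CLa^{s-m/p}.\tag{1}$$

Fix $y$ and $t\le h$. Choose $\tau$ with $\tau/2<t\le\tau$, and take $\nu=\sum_{a\ge\tau}\nabla u_a(y)$. For $\|z\|\le2t$, the ball $B(y+z,t)$ lies in $B(y,3\tau)$. Let $\bar u_a$ be the average of $u_a$ over $B(y+z,t)$.

For $a\ge\tau$, Taylor's formula and (1) give
$$|\bar u_a-u_a(y)-\langle\nabla u_a(y),z\rangle|\le C\tau^2\sup_{B(y,3\tau)}\|\nabla^2u_a\|\le C(\tau/a)^2\,\Psi_{a,a}(Ty).$$
For $a<\tau$, (1) gives $|u_a(y)|\le C\Psi_{a,a}(Ty)$. Since $\|\Phi_a\|_1\le C$, it also gives $|\bar u_a|\le C\Psi_{a,\tau}(Ty)$.

Therefore $b_h\le\Psi\circ T$, where
$$\Psi=C\sum_{\tau<2h}\Big[\sum_{a\ge\tau}(\tau/a)^2\Psi_{a,a}+\sum_{a<\tau}(\Psi_{a,a}+\Psi_{a,\tau})\Big].$$
Because $0<s-m/p<2$, (1) bounds the $L^p$ norm of the bracket by $CL\tau^{s-m/p}$. Summing over $\tau$ completes the proof. ∎

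**Theorem 1.** *Let $f$ be uniformly continuous, with $f\le\Lambda$ and $\|f\|_{s,p}\le L$. Let $\lambda_0>0$ and $h=t(\lambda_0)$. Suppose $\eta\le1/2$ and $h\le1$.*

*(i) (Curves.) Suppose $0<\sigma<2$. There is $C_1=C_1(d,s,p)$ such that, on $\mathcal E$, the following holds for all $\rho>0$ and $\epsilon'\ge\xi+C_1Lh^\sigma\rho^{-1/p}$. Every connected set of diameter at least $\rho/4$ on which $f\ge\lambda_0+\epsilon'$ contains a point $y$ with*
$$|f_k(y)-f(y)|\le\epsilon',\qquad\text{and}\qquad f_k(X)\ge f(y)-\epsilon'\ \text{ for some }X\in X_{[n]}\cap B(y,2h).$$

*(ii) (Planes.) Suppose $1\le m\le d-1$ and $0<s-m/p<2$. Let $U$ be uniform on $[0,\rho)^d$. Let $S$ be the set of $y$ such that at least $d-m$ coordinates of $y-U$ lie in $(\rho/2)\mathbb Z$. With probability at least $1-2\delta$,*
$$\sup_{S}|f_k-f|\le\xi+\lambda_0+CLh^{s-m/p}(\delta\rho^{d-m})^{-1/p}.$$

*Proof.* (i) Fix a point $x$ of the set, and apply Lemma 3 with $m=d-1$ and $Ty=\|y-x\|$. By connectedness, the image of the set under $T$ contains $[0,\rho/8)$. Somewhere on this interval $\Psi\le(8/\rho)^{1/p}\|\Psi\|_p$. So the set contains a point $y$ with $b_h(y)+\xi\le\epsilon'$. Apply Lemma 2(b), and then Lemma 2(a).

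(ii) On $\mathcal E$, Lemma 2 gives $|f_k-f|\le b_h+\xi+\lambda_0$ everywhere. For each projection $T$ onto $d-m$ coordinates, the function $\Psi$ of Lemma 3 satisfies
$$\mathbb E\sum_{v\in TU+(\rho/2)\mathbb Z^{d-m}}\Psi(v)^p=(2/\rho)^{d-m}\|\Psi\|_p^p .$$
The total of these sums over all such projections bounds $\sup_Sb_h^p$. Apply Markov's inequality. ∎

## 5 Mode estimation without false modes

### 5.1 Pruning and recovery above the threshold

Rank the sample points by decreasing $f_k$, breaking ties by index.

**Definition 3.** Given a link length $\rho$, let $\mathcal G(\lambda)$ be the graph on $\{x\in X_{[n]}:f_k(x)\ge\lambda\}$ that joins points at distance at most $\rho$.

> **Parameters:** $k$, link length $\rho$, margin $\epsilon$, floor $\lambda_0$.
>
> **Return** the set $\mathcal M_n$ of sample points $x$ such that $f_k(x)\ge\lambda_0+\epsilon$ and $x$ is top-ranked in its connected component of $\mathcal G(f_k(x)-\epsilon)$.

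*Figure 1: Mode estimation with long links.*

The next definition records the width and depth of the valley around a peak.

**Definition 4.** A closed set $A$ is an *$(r,\Delta)$-hill at level $\lambda$* if

- $f\ge\lambda$ on some connected subset of $A$ of diameter at least $r$, and
- $f(y)\le\lambda-\Delta$ whenever $0<\operatorname{dist}(y,A)\le2r$.

**Theorem 2.** *Let $f$ be uniformly continuous, with $f\le\Lambda$, $\|f\|_{s,p}\le L$ and $0<\sigma<2$. Put $h=t(\lambda_0)$, and suppose*
$$\eta\le\tfrac12,\qquad 16h\le\rho\le1,\qquad \epsilon\ge3\big(\xi+C_1Lh^\sigma\rho^{-1/p}\big).\tag{2}$$
*On $\mathcal E$, the output of Figure 1 has the following properties.*

*(i) (No false modes.) Each $x\in\mathcal M_n$ is within $h$ of a component $A_x$ of $\mathcal X^{f_k(x)-2\epsilon/3}$, and these components are pairwise disjoint. Under Assumption 2 they contain distinct modes, so $|\mathcal M_n|\le|\mathcal M|$.*

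*(ii) (Recovery.) Every $(r,\Delta)$-hill with $r\ge\rho$, $\Delta\ge2\epsilon$ and level $\lambda\ge\lambda_0+2\epsilon$ is within $h$ of a point of $\mathcal M_n$.*

*Proof.* Put $\epsilon'=\epsilon/3$.

(i) For $x\in\mathcal M_n$, Lemma 2(a) gives $x'\in B(x,h)$ with $f(x')\ge f_k(x)-\epsilon'$. Let $A_x$ be the component of $\mathcal X^{f_k(x)-2\epsilon'}$ containing $x'$.

Suppose that $\tilde x\in\mathcal M_n$ ranks above $x$ and that $A_{\tilde x}$ meets $A_x$. Then $A_{\tilde x}\subset A_x$. Since $A_x$ is open and connected, it contains a path from $x'$ to $\tilde x'$.

Cut this path each time it first reaches distance $\rho/4$ from the previous cut point, starting at $x'$. This gives complete pieces $\Gamma_1,\dots,\Gamma_N$, with $N\ge0$, and a remainder. Every piece, including the remainder, stays within $\rho/4$ of its starting point.

Each $\Gamma_i$ has diameter at least $\rho/4$, and on it $f\ge f_k(x)-2\epsilon'\ge\lambda_0+\epsilon'$. Theorem 1(i) gives a sample point $Y_i$ within $2h$ of $\Gamma_i$ with $f_k(Y_i)\ge f_k(x)-\epsilon$. Consecutive terms of $x,Y_1,\dots,Y_N,\tilde x$ are at distance at most $3\rho/4+4h\le\rho$. So $x$ and $\tilde x$ are connected in $\mathcal G(f_k(x)-\epsilon)$, which contradicts $x\in\mathcal M_n$.

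(ii) Let $A$ be such a hill. By Theorem 1(i), some sample point within $2h$ of $A$ has $f_k\ge\lambda-\epsilon'$. Let $x$ be the top-ranked sample point within $2h$ of $A$. Then $f_k(x)\ge\lambda-\epsilon'\ge\lambda_0+\epsilon$.

Any vertex $v$ of $\mathcal G(f_k(x)-\epsilon)$ has $f_k(v)\ge\lambda-4\epsilon'\ge\lambda_0$. By Lemma 2(a), it is within $h$ of a point where $f\ge\lambda-5\epsilon'>\lambda-\Delta$. Hence either $\operatorname{dist}(v,A)\le h$ or $\operatorname{dist}(v,A)>2r-h$. The vertex $x$ is of the first kind, and no edge crosses the gap. So the component of $x$ stays within $h$ of $A$, and $x\in\mathcal M_n$. ∎

Since $h$ can be made polynomially small, slowly vanishing $\rho$ and $\epsilon$ satisfy (2) for every class above the threshold.

**Theorem 3.** *Run Figure 1 with $k=\lceil n^{4/(4+d)}(\log n)^{d/(4+d)}\rceil$ and $\rho=\epsilon=\lambda_0=1/\log n$. Let $f$ be admissible and belong to some $W^{s,p}$ with $sp>d-1$. Almost surely, the conclusion of Theorem 2(i) holds for all large $n$, and every mode $x_0$ satisfies*
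$$\operatorname{dist}(x_0,\mathcal M_n)=O\big((\log n/n)^{1/(4+d)}\big).$$
*If $\mathcal M$ is finite, then $|\mathcal M_n|=|\mathcal M|$ eventually, and $\mathcal M_n\to\mathcal M$ at this rate in Hausdorff distance.*

*Proof.* Decrease $s$ if necessary, so that $0<\sigma<2$. Take $\delta=n^{-2}$ and write $\psi_n=(\log n/n)^{1/(4+d)}$. Then $\eta$ and $\xi$ are $O(\psi_n^2)$, and $h=O(\psi_n(\log n)^{1/d})$. So (2) holds for large $n$. By Borel–Cantelli, $\mathcal E$ almost surely holds for all large $n$. This proves the first claim.

Fix a mode $x_0$. Constants may now depend on $f$ and $x_0$. On some ball $B(x_0,R)$,
$$c\|y-x_0\|^2\le f(x_0)-f(y)\le C\|y-x_0\|^2.$$
We use Lemma 2 with the floor $f(x_0)/2$, whose radius is $h_1=t(f(x_0)/2)=O(\psi_n)$. Since $b_{h_1}(x_0)\le Ch_1^2$, part (b) shows that the top-ranked sample point $x$ in $B(x_0,R/2)$ has $f_k(x)\ge f(x_0)-C\psi_n^2$.

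Let $0\le\tau\le\epsilon$. By part (a), for large $n$ every sample point $v\in B(x_0,R/2)$ with $f_k(v)\ge f_k(x)-\tau$ satisfies
$$\|v-x_0\|\le h_1+C\sqrt{\psi_n^2+\tau}.$$
With $\tau=0$, this gives $\|x-x_0\|=O(\psi_n)$. With $\tau=\epsilon$, and since $\epsilon,\rho\to0$, it shows that the component of $x$ in $\mathcal G(f_k(x)-\epsilon)$ cannot leave $B(x_0,R/2)$. Hence $x\in\mathcal M_n$.

If $\mathcal M$ is finite, its modes eventually receive distinct estimates. Since $|\mathcal M_n|\le|\mathcal M|$, there are no other outputs. ∎

### 5.2 Impossibility at and below the threshold

The construction places a small bump on a slope, and then cancels it with a ridge so thin that the sample misses it. We allow ridges of any dimension $q$, for use in Section 6. For modes, $q=1$.

Fix $1\le q\le d-1$ and a sign $\pm$. Write $x=(y,z)\in\mathbb R^q\times\mathbb R^{d-q}$. In any dimension, let
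$$\chi(z)=\exp\Big(1-\frac1{1-\|z\|^2}\Big)\ \text{ for }\|z\|<1,\qquad \chi(z)=0\ \text{ otherwise}.$$

Let $\alpha_0\ge0$ be smooth and radial on $\mathbb R^q$, equal to $1$ on the unit sphere, and zero unless $\frac12<\|y\|<\frac32$. By Sard's theorem and rotational symmetry, we can choose $M>3$ such that $y_1\pm M\alpha_0(y)$ has only nondegenerate critical points. Set $\alpha=M\alpha_0$.

Choose $\gamma\in C_c^\infty(\mathbb R^q)$ with $\gamma\ge0$ and $|\partial_1(\alpha+\gamma)|\le\frac12$. For this, let $\alpha+\gamma$ be a plateau above $\alpha$ with gently sloping sides. Define
$$H_0(x)=x_1\pm\alpha(y)\chi(z),\qquad H_w(x)=H_0(x)\pm\gamma(y)\chi(z/w)\quad(0<w\le1).$$
Fix $R\ge3$ such that all these functions equal $x_1$ outside $B(0,R/2)$.

**Lemma 4.** *For $w>0$, $H_w$ has no critical point. The function $H_0$ has finitely many critical points, all nondegenerate. If $q=1$ and the sign is $+$, then $H_0$ has a local maximum.*

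*Proof.* The function $\alpha(y)\chi(z)+\gamma(y)\chi(z/w)$ is nonnegative. Where it vanishes, so does its gradient, and hence $\partial_1H_w=1$. Where it is positive and $z\ne0$, its radial derivative in $z$ is negative. Where $z=0$, we have $\partial_1H_w\ge\frac12$. So $H_w$ has no critical point.

The same argument shows that the critical points of $H_0$ have $z=0$ and $\alpha(y)>0$. There the Hessian is block diagonal, with invertible blocks $\pm\nabla^2\alpha(y)$ and $\pm\alpha(y)\nabla^2\chi(0)$. These points lie in a compact set, so there are finitely many.

Finally, let $q=1$ with sign $+$. On the boundary of $[0,2]\times B(0,1)$ we have $H_0\le2$, while $H_0(1,0)>2$. ∎

Let $\varphi$ be the standard Gaussian density. Let $\mathcal S$ be the class of positive $C^\infty$ densities that are proportional to $\varphi$ outside a compact set and have finitely many critical points, all nondegenerate. Members of $\mathcal S$ are admissible and lie in every $W^{s,p}$.

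We say that $g$ *carries a copy of $H_0$* on a ball if its restriction to that ball is $H_0|_{B(0,R)}$, up to a similarity of the domain and an increasing affine change of values.

**Lemma 5.** *For $g\in\mathcal S$ and $i\ge1$, let $\mathcal A_n(g,i)$ be an event determined by $X_{[n]}$ and independent randomization. Suppose $\mathbb P_g(\mathcal A_n(g,i))\to1$ as $n\to\infty$, for each $g$ and $i$. Then there are an admissible density $f$, densities $g_i\in\mathcal S$ and sample sizes $n_1<n_2<\cdots$ with the following properties.*

*(a) $f\in W^{s,p}$ whenever $sp\le d-q$. Its only mode is the origin, and its nonempty level sets $\mathcal X^\lambda$, $\lambda>0$, have the homology of a point.*

*(b) $g_i$ carries copies of $H_0$ on at least $i$ disjoint balls of radius at most $1/i$. Every point of $\{1\le\|x\|\le i\}$ is within $1/i$ of one of their centers.*

*(c) $\mathbb P_f(\mathcal A_{n_i}(g_i,i))\ge1-4\cdot2^{-i}$.*

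*Proof.* Call a function $G>0$ *plain* if $G-\varphi$ is smooth, compactly supported and zero on $B(0,1)$, and the origin is the only critical point of $G$. The upward gradient flow of a plain $G$ preserves each set $\{G>\lambda\}$, $\lambda>0$, and carries any compact subset of it into an arbitrarily small ball around the origin. So these sets are empty or have the homology of a point.

*One step.* Let $G$ be plain, let $Z$ be a finite set outside $B(0,1)$, and let $\theta>0$. Take $\ell>0$ small enough that the balls $B(x_0,2R\ell)$, $x_0\in Z$, are disjoint and miss $B(0,1)$. Below, $C_G$ may depend on $G$ and $Z$.

First, use a cutoff at scale $\ell$ to replace $G$ by its tangent affine function on each $B(x_0,R\ell)$, leaving it unchanged outside the balls $B(x_0,2R\ell)$. The derivatives of order $i\le d$ of this change are at most $C_G\ell^{2-i}$. So for small $\ell$ the result is still plain.

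In suitable orthonormal coordinates centered at $x_0$, the function now equals $G(x_0)+\kappa x_1$ on $B(x_0,R\ell)$, with $\kappa>0$. Replace it there by $G(x_0)+\kappa\ell H_w(x/\ell)$. Do this at every $x_0\in Z$, and call the result $G_w$, for $0\le w\le1$.

For small $\ell$, all $G_w$ are positive. By Lemma 4, $G_w$ is plain for $w>0$, and $G_0/\int G_0\in\mathcal S$. Also $\|G_w-G_0\|_1\to0$ as $w\to0$.

Suppose $sp\le d-q$, so that $\lfloor s\rfloor+1\le d$. Applying (S2) to the flattening, the bump and the ridge gives, for $0<w\le1$,
$$\|G_w-G\|_{s,p}\le C\,C_G\,\ell^{1+d/p-s}\big(\ell+1+w^{(d-q)/p-s}\big)\le 3C\,C_G\,\ell.\tag{3}$$
The last bound does not depend on $w$, and this is where the threshold enters. We can therefore fix $\ell$, as small as we like, so that

- $\|G_w-G\|_\infty\le\theta$ and $\|G_w-G\|_1\le\theta$ for all $w\in[0,1]$;
- $\|G_w-G\|_{s,p}\le C\theta$ for all $w\in(0,1]$ and all $sp\le d-q$.

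*Iteration.* Start with $G^{(0)}=\varphi$ and $n_0=4$. At stage $i$, apply the step to $G^{(i-1)}$ with $\theta_i=2^{-i}/n_{i-1}$, choosing $Z$ and $\ell$ as (b) requires. Then make three choices in order.

1. Put $g_i=G_0/\int G_0$.
2. Choose $n_i>n_{i-1}$ with $\mathbb P_{g_i}(\mathcal A_{n_i}(g_i,i))\ge1-2^{-i}$.
3. Choose $w>0$ with $\|G_w-G_0\|_1\le2^{-i}/n_i$, and put $G^{(i)}=G_w$.

The functions $G^{(i)}$ converge to a limit $G^{(\infty)}$ uniformly, in $L^1$, and in every $W^{s,p}$ with $sp\le d-q$. The limit is uniformly continuous and has mass at least $3/4$. Let $f=G^{(\infty)}/\int G^{(\infty)}$.

Since $\sum_{l>i}\theta_l\le2^{-i}/n_i$, the function $G_0$ of stage $i$ is within $2\cdot2^{-i}/n_i$ of $G^{(\infty)}$ in $L^1$. So the total variation distance between $f$ and $g_i$ is at most $3\cdot2^{-i}/n_i$. For $n_i$ observations it is at most $3\cdot2^{-i}$, which proves (c).

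It remains to check the shape of $f$. A strict local maximum of $G^{(\infty)}$ away from the origin would, by uniform convergence, force a nearby local maximum of some $G^{(i)}$. So the origin is the only mode, and near it $f$ is proportional to $\varphi$.

Any compact subset of $\{G^{(\infty)}>\lambda\}$ lies in a set $\{G^{(i)}>\lambda'\}$ that is itself contained in $\{G^{(\infty)}>\lambda\}$, for some $\lambda'>\lambda$ and large $i$. Hence every nonempty level set of $f$ contains the origin and has the homology of a point. In particular it is connected, so Assumption 2 holds. ∎

**Theorem 4.** *Let $d\ge2$. Let $\widehat{\mathcal M}_n$ be any procedure such that $\operatorname{dist}(x_0,\widehat{\mathcal M}_n)\to0$ in probability, for every $g\in\mathcal S$ and every mode $x_0$ of $g$. Then there is an admissible density $f$, whose only mode is the origin and which lies in every $W^{s,p}$ with $sp\le d-1$, such that along a deterministic subsequence, almost surely,*
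$$\operatorname{dist}(x,\widehat{\mathcal M}_{n_i})\to0\qquad\text{for every }x\text{ with }\|x\|\ge1 .$$
*Likewise, if an estimator $\widehat N_n$ of the number of modes is consistent on $\mathcal S$, then $\widehat N_{n_i}\to\infty$ almost surely for some such $f$ and subsequence.*

*Proof.* Apply Lemma 5 with $q=1$ and sign $+$. By Lemma 4, each copy of $H_0$ contains a mode of $g_i$.

For the first claim, let $\mathcal A_n(g,i)$ be the event that every mode of $g$ is within $1/i$ of $\widehat{\mathcal M}_n$. For the second, let it be the event that $\widehat N_n$ equals the number of modes of $g$. In both cases, conclude by (b), (c) and Borel–Cantelli. ∎

Theorems 3 and 4 together give the threshold.

**Corollary 1.** *Let $d\ge2$. Over the admissible densities in $W^{s,p}$ with finitely many modes, the number of modes can be estimated consistently if and only if $sp>d-1$. The same holds for the set of modes in Hausdorff distance.*

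### 5.3 How wide and how deep a valley must be

Let $\mathcal W$ be the class of admissible densities with $\|f\|_{s,p}\le L$ and $f\le\Lambda$. Fix a level $\lambda_*>0$.

**Definition 5.** A procedure *resolves* $(r,\Delta)$ at sample size $n$ if both of the following hold.

- For each $f\in\mathcal W$ with one mode, it returns at most one point with probability at least $3/4$.
- For each $f\in\mathcal W$ with two $(r,\Delta)$-hills more than $2r$ apart, at levels at least $\lambda_*$, it returns at least two points with probability at least $3/4$.

The difficulty is governed by
$$w=(\Delta r^{1/p})^{1/\sigma},$$
the width at which a ridge of height $\Delta$ and length $r$ has Sobolev norm of order one.

**Theorem 5.** *Let $d\ge2$ and $\sigma>0$. Let $L,\Lambda$ be large enough and $\lambda_*$ small enough, depending on $d,s,p$. There are $c,C>0$, depending on all these parameters, such that the following hold for $n\ge2$ and all $r,\Delta\in(0,c]$ with $w\le r/2$.*

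*(i) If $\sigma<2$ and $n\Delta^2w^d\ge C\log n$, then Figure 1, suitably tuned, resolves $(r,\Delta)$.*

*(ii) If $n\Delta^2w^d\le c/\log^2(r/w)$, then no procedure resolves $(r,\Delta)$.*

Solving $n\Delta^2w^d=1$ gives the rate stated in Section 2.2. The theorem also shows that depth alone is not evidence of a mode when $d-1<sp<d$. With $\Delta$ constant, part (ii) applies up to widths $r\approx n^{-p\sigma/d}$. Hills of that size hold about $n^{d-sp}$ sample points each, up to logarithms.

For the lower bound we need a random path that rarely meets an independent copy of itself.

**Lemma 6.** *For each integer $J\ge1$ there is a random smooth function $\pi:\mathbb R\to\mathbb R$, with $|\pi|\le2^{J+1}$ and $|\pi^{(i)}|\le C_i$ for all $i\ge1$, that has the following property. Let $\tilde\pi$ be an independent copy, let $I$ be an interval of length at most $20\cdot2^J$, and let*
$$\Theta=\operatorname{Leb}\{u\in I:|\pi(u)-\tilde\pi(u)|\le2\}.$$
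*Then $\mathbb E\,\Theta^N\le N!\,(CJ^2)^N$ for all $N\ge1$. The constants do not depend on $J$.*

*Proof.* Let $\phi$ be smooth, with values in $[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and zero outside $(-1,1)$. With $\kappa_{i,l}$ independent and uniform on $[-1,1]$, put
$$\pi(u)=\frac1J\sum_{i=0}^{J-1}2^i\sum_{l\in\mathbb Z}\kappa_{i,l}\,\phi(2^{-i}u-l).$$
At most two terms of each inner sum are nonzero, which gives the deterministic bounds.

Condition on $\tilde\pi$, and fix $u_1<\dots<u_N$ in $I$. Put $a_1=2^J$ and $a_m=\min\{u_m-u_{m-1},2^J\}$ for $m\ge2$.

If $a_m\ge2$, choose $i$ with $2^{i+1}\le a_m<2^{i+2}$, and let $l$ be an integer nearest to $2^{-i}u_m$. The variable $\kappa_{i,l}$ enters $\pi(u_m)$ with coefficient $2^i/J$, and does not enter $\pi(u_1),\dots,\pi(u_{m-1})$. Given all the other variables, the probability that $|\pi(u_m)-\tilde\pi(u_m)|\le2$ is therefore at most $2J/2^i\le8J/a_m$.

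By induction, all $N$ of these events occur with probability at most $\prod_m\min\{1,8J/a_m\}$. Integrate successively over $u_N,\dots,u_1$. Each integral is at most $CJ^2$, and there are $N!$ orderings. ∎

*Proof of Theorem 5.* (i) Take $\rho=r$, $\epsilon=\Delta/2$, $\lambda_0=\lambda_*/2$ and $\delta=1/4$. Take $k=\lceil C'\Delta^{-2}\log n\rceil$, with $C'$ large enough that $\eta\le1/2$ and $\xi\le\epsilon/6$.

By enlarging $C$, we make $k\le n$ and $h/w$ as small a constant as we wish. Since $h^\sigma r^{-1/p}=(h/w)^\sigma\Delta$ and $w\le r$, condition (2) holds. Also $\lambda_*\ge\lambda_0+2\epsilon$ when $c\le\lambda_*/2$. The two parts of Theorem 2 now give the two requirements of Definition 5.

(ii) Write $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$, and fix the following functions.

- $g_0$ is a smooth, compactly supported, radially nonincreasing density that is constant on $B(0,1)$.
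- $\chi_0$ is smooth, radially nonincreasing, equal to $1$ for $\|z\|\le4$ and zero for $\|z\|\ge5$.
- $\alpha(t)=3\chi(t-3)+3\chi(t+3)$.
- $\bar\alpha(t)=A\chi(t/5)$, with $A$ large enough that $\gamma=\bar\alpha-\alpha\ge0$.

All perturbations below are supported in the cylinder $\{|t|\le5r,\ \|z\|\le5r\}$. For small $c$, its $2r$-neighborhood lies inside $B(0,1)$.

Let $J=\lfloor\log_2(r/w)\rfloor$, take $\pi$ from Lemma 6, and fix a unit vector $e\in\mathbb R^{d-1}$. For $0<\zeta\le1$, define
$$\begin{aligned}
G_*&=g_0+\Delta\,\alpha(t/r)\,\chi_0(z/r),\\
G_\zeta&=G_*+\zeta\Delta\,\alpha(t/r)\,\chi(z/(5r)),\\
G_\pi&=G_*+R_\pi,\qquad R_\pi=\Delta\,\gamma(t/r)\,\chi\big(z/w-\pi(t/w)e\big).
\end{aligned}$$
For small $c$ their masses lie in $[1,2]$. Let $f_*,f_\zeta,f_\pi$ be the corresponding densities.

*Norms.* By (S2), the terms containing $\alpha$ have norm at most $C\Delta r^{d/p-s}=C(w/r)^\sigma\le C$. The ridge $R_\pi$ has norm at most $C\Delta(rw^{d-1})^{1/p}w^{-s}=C$. So the norm and height constraints of $\mathcal W$ hold for large $L$ and $\Lambda$.

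*The density $f_\zeta$ has two hills.* It is admissible, with exactly two modes, at $(\pm3r,0)$. The sets $\{|t\mp3r|\le r,\ \|z\|\le5r\}$ are $4r$ apart, and $G_\zeta=g_0(0)$ on the surrounding bands of width $2r$. Since $\alpha\ge2$ within $\frac12$ of $\pm3$, these sets are $(r,\Delta)$-hills of $f_\zeta$, at a level at least $g_0(0)/2$. We take $\lambda_*\le g_0(0)/2$.

*Each $f_\pi$ has one mode.* The ridge lies in $\{\|z\|\le3r\}$, where $\chi_0(z/r)=1$. From any point, the following route never decreases $G_\pi$.

1. Move toward the origin until the cylinder is reached.
2. With $t$ fixed, move radially in $z$ until $\|z\|\le4r$.
3. With $t$ fixed, move straight to the crest $z=w\pi(t/w)e$.
4. Follow the crest to $t=0$. On the crest, $G_\pi=g_0(0)+\Delta\bar\alpha(t/r)$.

So all nonempty level sets are connected and contain the endpoint of the route, and no other point is a mode. Near that endpoint, in the coordinates $t$ and $z'=z-w\pi(t/w)e$, we have $G_\pi=g_0(0)+\Delta\bar\alpha(t/r)\chi(z'/w)$. The maximum is therefore nondegenerate, and $f_\pi\in\mathcal W$.

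*The two cases are indistinguishable.* Let $Z=\int G_*$ and $\mu=\int R_\pi$. The latter does not depend on $\pi$. Then
$$\int\frac{f_\pi f_{\tilde\pi}}{f_*}=\frac{Z}{(Z+\mu)^2}\Big(Z+2\mu+\int\frac{R_\pi R_{\tilde\pi}}{G_*}\Big)\le1+\int\frac{R_\pi R_{\tilde\pi}}{G_*}\le1+C\Delta^2w^d\,\Theta,$$
where $\Theta$ is as in Lemma 6 with $I=[-5r/w,5r/w]$.

Hence the chi-square divergence of the mixture $\mathbb E_\pi f_\pi^{\otimes n}$ from $f_*^{\otimes n}$ is at most
$$\mathbb E\exp(Cn\Delta^2w^d\,\Theta)-1\le\sum_{N\ge1}(Cn\Delta^2w^dJ^2)^N\le\tfrac14$$
for small $c$. Their total variation distance is then at most $1/4$. Choose $\zeta$ so small that $f_\zeta^{\otimes n}$ is within $1/8$ of $f_*^{\otimes n}$.

Suppose a procedure returns two or more points with probability at most $1/4$ under every $f_\pi$. It then does so with probability at most $5/8$ under $f_\zeta$, so it does not resolve $(r,\Delta)$. ∎

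## 6 Loops and voids

Modes correspond to connected components of level sets. We now count their higher-dimensional features. Homology is taken with coefficients in $\mathbb Z/2$.

For $0\le j\le d-1$, the spaces $V_\lambda=H_j(\mathcal X^\lambda)$, $\lambda>0$, with the maps induced by inclusion, form a persistence module $V$. If $V$ is a finite direct sum of interval modules, called *bars*, let $N_j(f)$ be their number. Otherwise set $N_j(f)=\infty$. By Morse theory, $N_j$ is finite on $\mathcal S$, and there $N_0$ is the number of modes.

We use the following consequence of [28, Theorem 4.2].

**(P)** A submodule or quotient of a pointwise finite-dimensional persistence module has at most as many bars as the module.

Restricting the range of $\lambda$ to a subinterval cannot increase the number of bars either.

**Theorem 6.** *Let $d\ge2$ and $0\le j\le d-1$. Consider the uniformly continuous densities $f\in W^{s,p}$ with $N_j(f)<\infty$. There is a (possibly randomized) estimator with $\mathbb P_f(\widehat N_n=N_j(f))\to1$ for all these $f$ if and only if*
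$$sp>\max\{j,\ d-1-j\}.$$

The idea is that a $j$-dimensional feature is witnessed by a $j$-cycle on which $f$ is high, linked with a $(d-1-j)$-cycle on which $f$ is low. So the estimate only needs to be accurate on sets of these two dimensions.

*Proof of necessity.* In the setting of Lemma 4, let $\Sigma=\{\|y\|=1,\ z=0\}$, a sphere of dimension $q-1$. Let $\Sigma'$ be the boundary of the cylinder
$$\{y=(t,0,\dots,0),\ 0\le t\le2,\ \|z\|\le1\},$$
a topological sphere of dimension $d-q$. The cylinder meets $\Sigma$ transversally in one point. So the spheres have linking number one, and each is nonzero in the reduced homology of the complement of the other. On $\Sigma'$ we have $0\le H_0\le2$, and on $\Sigma$ we have $H_0=x_1\pm M$ with $M>3$.

- If $sp\le d-1-j$, take $q=j+1$ and sign $+$. Any $g\in\mathcal S$ carrying a copy of $H_0$ has a level set that contains the copy of $\Sigma$ and misses that of $\Sigma'$.
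- If $sp\le j$, take $q=d-j$ and sign $-$. Such a $g$ has a level set that contains the copy of $\Sigma'$ and misses that of $\Sigma$.

In both cases $1\le q\le d-1$ and $sp\le d-q$, and the level set has nonzero reduced homology in degree $j$.

Given an estimator consistent on $\mathcal S$, apply Lemma 5 with $\mathcal A_n(g,i)=\{\widehat N_n=N_j(g)\}$. By Lemma 5(a), $N_j(f)$ is $1$ if $j=0$ and $0$ otherwise. By the preceding paragraph, $N_j(g_i)>N_j(f)$. So Lemma 5(c) gives $\mathbb P_f(\widehat N_{n_i}=N_j(f))\to0$.

*Proof of sufficiency.* Let $m=\max\{j,d-1-j\}$, and decrease $s$ if necessary so that $0<s-m/p<2$. Take $k$ as in Theorem 3 and $\rho=\epsilon=1/\log n$. Apply Theorem 1(ii) with $\lambda_0=\epsilon/2$ and $\delta=1/\log n$. With probability tending to one,
$$\sup_S|f_k-f|\le\epsilon.\tag{4}$$

Consider the cubical grid with vertices $U+\rho\mathbb Z^d$, with all cells closed. The *dual* of a $(j+1)$-cell is the orthogonal $(d-1-j)$-dimensional cube of side $\rho$ with the same center. These duals, and all cells of dimension at most $j$, lie in $S$. For $\lambda>2\epsilon$ define two complexes.

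- $P_\lambda$ consists of the cells of dimension at most $j$ on which $f_k>\lambda+\epsilon$ everywhere.
- $Q_\lambda$ consists of all cells of dimension at most $j$, and the $(j+1)$-cells on whose dual $f_k>\lambda-\epsilon$ somewhere.

Let $I_\lambda$ be the image of $H_j(P_\lambda)$ in $H_j(Q_\lambda)$, and let $\widehat N_n$ be the number of bars of $I$. This is finite because $f_k$ vanishes at infinity.

Assume (4), so that $P_\lambda\subset\mathcal X^\lambda$. Put
$$\omega=2\epsilon+\sup\{|f(x)-f(x')|:\|x-x'\|\le\sqrt d\,\rho\},$$
which tends to zero. We make three observations, the last two for $\lambda>\omega$.

*(1) A $j$-cycle of $P_\lambda$ that bounds in $\mathcal X^\lambda$ bounds in $Q_\lambda$.* Call a grid cell *bad* if it contains a $(j+1)$-cell missing from $Q_\lambda$. The other cells form a subcomplex $Q'$, whose $(j+1)$-skeleton is $Q_\lambda$.

In the barycentric subdivision, let $Y$ be the union of the simplices all of whose vertices are centers of bad cells. Each such simplex lies in the dual of a missing $(j+1)$-cell, where $f\le\lambda$ by (4). So $\mathcal X^\lambda$ misses $Y$.

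Deleting the barycentric weights of the bad centers and renormalizing retracts $\mathbb R^d\setminus Y$ onto $Q'$. So the cycle bounds in $Q'$, and hence in $Q_\lambda$.

*(2) A $j$-cycle of $P_\lambda$ that bounds in $Q_\lambda$ bounds in $\mathcal X^{\lambda-\omega}$.* The dual of each $(j+1)$-cell of $Q_\lambda$ contains a point where $f>\lambda-2\epsilon$. So the cell itself lies in $\mathcal X^{\lambda-\omega}$.

*(3) Every $j$-cycle of $\mathcal X^{\lambda+\omega}$ is homologous in $\mathcal X^\lambda$ to a cycle of $P_\lambda$.* On the grid cubes that meet the cycle, $f>\lambda+2\epsilon$. Within their union the cycle is homologous to a cellular one, and their $j$-skeleton lies in $P_\lambda$.

Let $W_\lambda$ and $W'_\lambda$ be the images of $H_j(P_\lambda)$ in $V_\lambda$ and in $V_{\lambda-\omega}$. Let $V'_\lambda$ be the image of $V_{\lambda+\omega}$ in $V_{\lambda-\omega}$. The three observations give morphisms of persistence modules
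$$V\ \supset\ W\ \twoheadrightarrow\ I\quad(\lambda>2\epsilon),\qquad\qquad I\ \twoheadrightarrow\ W'\ \supset\ V'\quad(\lambda>\omega).$$

By (P), $\widehat N_n$ is at most $N_j(f)$ and at least the number of bars of $V'$. Every bar of $V$ longer than $2\omega$ contributes a bar to $V'$.

Finally, every bar of $V$ has positive length, because a cycle in the open set $\mathcal X^\lambda$ already lies in $\mathcal X^{\lambda'}$ for some $\lambda'>\lambda$. There are finitely many bars and $\omega\to0$. So for large $n$, (4) implies $\widehat N_n=N_j(f)$. ∎

## References

[1] S. Dasgupta and S. Kpotufe. Optimal rates for k-NN density and mode estimation. *NIPS*, 2014.

[2] D. O. Loftsgaarden and C. P. Quesenberry. A nonparametric estimate of a multivariate density function. *Ann. Math. Statist.*, 36, 1965.

[3] L. Devroye and T. J. Wagner. The strong uniform consistency of nearest neighbor density estimates. *Ann. Statist.*, 5, 1977.

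[4] A. Goldenshluger and O. Lepski. On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields*, 159, 2014.

[5] D. R. Adams and L. I. Hedberg. *Function Spaces and Potential Theory*. Springer, 1996.

[6] J. J. Manfredi. Weakly monotone functions. *J. Geom. Anal.*, 4, 1994.

[7] D. L. Donoho. One-sided inference about functionals of a density. *Ann. Statist.*, 16, 1988.

[8] L. Dümbgen and G. Walther. Multiscale inference about a density. *Ann. Statist.*, 36, 2008.

[9] S. Kpotufe and U. von Luxburg. Pruning nearest neighbor cluster trees. *ICML*, 2011.

[10] K. Chaudhuri, S. Dasgupta, S. Kpotufe and U. von Luxburg. Consistent procedures for cluster tree estimation and pruning. *IEEE Trans. Inform. Theory*, 60, 2014.

[11] F. Chazal, L. J. Guibas, S. Y. Oudot and P. Skraba. Persistence-based clustering in Riemannian manifolds. *J. ACM*, 60, 2013.

[12] H. Jiang and S. Kpotufe. Modal-set estimation with an application to clustering. *AISTATS*, 2017.

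[13] D. Wang, X. Lu and A. Rinaldo. DBSCAN: optimal rates for density-based cluster estimation. *J. Mach. Learn. Res.*, 20, 2019.

[14] C. R. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Non-parametric inference for density modes. *J. R. Stat. Soc. B*, 78, 2016.

[15] I. Steinwart. Fully adaptive density-based clustering. *Ann. Statist.*, 43, 2015.

[16] H. Henneuse. Persistence-based modes inference. arXiv:2407.15449.

[17] K. Chaudhuri and S. Dasgupta. Rates of convergence for the cluster tree. *NIPS*, 2010.

[18] A. B. Tsybakov. Recursive estimation of the mode of a multivariate distribution. *Problemy Peredachi Informatsii*, 26, 1990.

[19] E. Arias-Castro, W. Qiao and L. Zheng. Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electron. J. Stat.*, 16, 2022.

[20] D. Cohen-Steiner, H. Edelsbrunner and J. Harer. Stability of persistence diagrams. *Discrete Comput. Geom.*, 37, 2007.

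[21] B. T. Fasy, F. Lecci, A. Rinaldo, L. Wasserman, S. Balakrishnan and A. Singh. Confidence sets for persistence diagrams. *Ann. Statist.*, 42, 2014.

[22] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.*, 22, 1994.

[23] L. Devroye and G. Lugosi. Almost sure classification of densities. *J. Nonparametr. Stat.*, 14, 2002.

[24] I. Benjamini, R. Pemantle and Y. Peres. Unpredictable paths and percolation. *Ann. Probab.*, 26, 1998.

[25] E. Arias-Castro, E. J. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.*, 36, 2008.

[26] O. Bobrowski, S. Mukherjee and J. E. Taylor. Topological consistency via kernel estimation. *Bernoulli*, 23, 2017.

[27] H. Triebel. *Theory of Function Spaces*. Birkhäuser, 1983.

[28] U. Bauer and M. Lesnick. Induced matchings and the algebraic stability of persistence barcodes. *J. Comput. Geom.*, 6, 2015.
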